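\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sRs}{\mathcal{R}_{\mathrm{sim}}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1.}}

\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}

\title{\LARGE\bf On the number of data sources needed by a switching agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper quantifies how much an agent can gain by switching among $S$ sources of behaviors in finite-state Kullback-Leibler control. The sources are fixed first. The agent's task is then any perturbation, of size $\delta\le1$ per step, of a reference task with horizon $N$, $n$ states and at most $d$ successors per state. Let $M=\min\{N,1/\delta,\log_2n\}$. For the worst reference task, we show that every choice of sources leaves a regret of order at least $\min\{N\delta,(N\delta)^2\}\min\{1,(1+\ln M)/S\}^{2/(d-1)}$. This is attained, up to universal constants, if $N\delta\le1$ or $n\ge2^{\min\{N,1/\delta\}}$. For $d=2$, $N\delta\to0$ and $M\to\infty$ we also find the exact constant. If $N\delta\le1/4$ and the sources must be optimal for tasks in the same family as the agent's, the lower bound holds with $M$ in place of $1+\ln M$, and is tight for $d\ge4$. An example also shows that the regret bound stated by Garrab\'e and Russo can fail when the agent switches.
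\end{abstract}

\section{INTRODUCTION}
An agent facing a new task can often borrow behaviors that were prepared by others. A connected car, for instance, can follow one navigation service up to a junction and a different one afterwards. Garrab\'e and Russo \cite{GR} found the optimal way of making these choices when the cost is a Kullback-Leibler (KL) tracking term minus a reward. They also stated a bound on the regret with respect to an unconstrained oracle. The bound adds up, over time, the mismatch between the agent's task and the task of the selected source, and the number of sources does not appear in it. Two questions are therefore left open: {\em how small can the regret be made with $S$ well chosen sources? And should these be sources whose tasks resemble that of the agent?} We give lower bounds that address both questions, together with sources that attain them in the regimes listed below.

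\subsubsection*{Related Work}
the crowdsourcing control problem (CCP), in which the agent may mix the sources, is due to \cite{Russo}. Its integer version, in which the agent must pick one source at each step, is solved in \cite{GR}. Optimal mixtures, also under safety constraints, are computed in \cite{GLR}. These works take the sources as given. The form of the oracle goes back to \cite{Karny}; see \cite{Todorov} for the composition of such solutions. Sets of policies for a worst-case reward are built in \cite{Zahavy}. The closest question to ours is that of \cite{Preiss} (see also \cite{Cho}), which counts the controllers needed to cover a family of tasks. For scalar linear-quadratic problems, this number is shown there to be logarithmic in the breadth of the family. One controller is used for each task. Here the agent may switch at every state, and the logarithm that we find persists as the breadth of the family tends to zero.

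We borrow several tools. Geometrically spaced levels are classical in quantized control \cite{Elia}, and their use for the coordinates of a unit vector, where logarithmically many levels suffice, is analyzed in \cite{NUQ}. The exponent $2/(d-1)$ is the usual one for quantization in dimension $d-1$ \cite{Graf}; coverings of a single simplex in KL divergence are studied in \cite{Tang}. We also use the moment bound of Khas'minskii \cite{Khas}, the idea of controlling a martingale of probabilities by an entropy \cite{Neyman}, farthest-point selection \cite{Gonzalez}, and a packing bound for successive nearest-neighbor distances in the spirit of \cite{Kulkarni}.

\subsubsection*{Contributions}
we consider all tasks within a per-step mismatch $\delta\le1$ of a reference task with horizon $N$, $n$ states and at most $d$ successors per state. The mismatch is the one of \cite{GR}, and all results are for the worst reference task, which may be time-varying. Let
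\begin{equation}\label{eq:par}
\Delta:=N\delta,\qquad H:=\min\{N,1/\delta\},\qquad B:=\min\{\Delta,\Delta^2\}=NH\delta^2,\qquad M:=\min\{H,\log_2n\}.
\end{equation}
With the reference source alone, the bound of \cite{GR} is $\Delta$. We show that: (i) any $S$ sources leave a regret of order at least $B\min\{1,(1+\ln M)/S\}^{2/(d-1)}$, and this order is attained if $\Delta\le1$ or $n\ge2^H$ (Theorem \ref{thm:rate}); (ii) if $d=2$, $\Delta\to0$, $M\to\infty$ and $S/\ln M\to s$, the optimal regret divided by $\Delta^2$ tends to $\frac18\tanh^2(\frac1{2s})$ (Theorem \ref{thm:exact}); (iii) if $\Delta\le1/4$ and the sources must be optimal for tasks in the family, the lower bound holds with $M$ in place of $1+\ln M$, and is attained for $d\ge4$ (Theorem \ref{thm:sim}).

As an illustration, let $d$ be fixed, $\Delta\le1/4$ and $N\ge\log_2n$, and suppose that we wish to cut the regret to a small fixed fraction of $\Delta^2$. This takes $\Theta(\ln n)$ sources that resemble the agent, but only $\Theta(\ln\ln n)$ freely designed ones. An agent that may mix needs at most $d$. To our knowledge, no lower bound was previously available for the problem of \cite{GR}. Our results do not rely on the regret bound stated there, which needs a correction when the agent switches (Section \ref{sec:example}).

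\subsubsection*{Mathematical Preliminaries}
all probability mass functions (pmfs) are on finite sets, and $k_1:k_2$ is a range of integers. The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $h(p,q):=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, and $\|u\|_p^2:=\sum_yu(y)^2/p(y)$ for a vector $u$ supported within the support of $p$. We use the following standard facts:
\begin{gather}
\max\{h^2(p,q),\tfrac12\|p-q\|_1^2\}\le\KL qp\le\|q-p\|_p^2,\label{eq:div}\\
\E_q[f]\le\KL qp+\ln\E_p[e^f],\qquad \ln\E_p[e^f]\le\E_p[f]+\tfrac18(\max f-\min f)^2.\label{eq:dv}
\end{gather}
The $\ell_1$ bound in (\ref{eq:div}) is Pinsker's inequality. The bounds in (\ref{eq:dv}) are the Gibbs variational inequality and Hoeffding's lemma.

\section{The set-up}
The state space $\sX$ is finite and the initial state is fixed. A {\em node} is a pair $v=(k,x)$ with $k\in1:N$ and $x\in\sX$. A {\em behavior} $\pi$ assigns to each node a pmf $\pi_v$, which is the law of $X_k$ given $X_{k-1}=x$. We also write $\pi$ for the resulting law of the trajectory. Inside an expectation, $\sum_v$ is the sum over the visited nodes $(k,X_{k-1})$. Thus, the chain rule reads $\KL\pi\mu=\E_\pi[\sum_v\KL{\pi_v}{\mu_v}]$.

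A {\em task} $(p,r)$ consists of a target behavior $p$ and rewards $r_k:\sX\to\mathbb R$. As in \cite{GR}, the cost of $\pi$ is $\KL\pi p-\E_\pi[\sum_kr_k(X_k)]$. Up to an additive constant, this equals $\KL\pi Q$, where $Q\propto p\exp(\sum_kr_k)$. The behavior $Q$ is the {\em oracle} of the task; it is defined from every node by the same formula over the remaining steps. The {\em regret} of $\pi$ is therefore $\KL\pi Q$.

We fix a reference task $(p^\circ,r^\circ)$, denote its oracle by $P$ and make the following
\begin{Assumption}\label{asn:size}
$|\sX|\le n$ and each $p^\circ_v$ has at most $d$ points in its support, where $2\le d\le n$.
\end{Assumption}
\begin{Definition}\label{def:family}
for $0<\delta\le1$, the family $\sF$ consists of the tasks $(p,r)$ such that $p_v$ and $p_v^\circ$ have the same support at all nodes and, for each $k$, there are constants $l_k,L_k,R_k$ with
\[
l_k\le\ln\frac{p^\circ_{(k,x)}(y)}{p_{(k,x)}(y)}\le L_k\ \text{ on the supports},\qquad \max_y|r^\circ_k(y)-r_k(y)|\le R_k,\qquad L_k-l_k+2R_k\le\delta.
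\]
\end{Definition}
\begin{Remark}
these are the constants of \cite[Assumptions 3 and 4]{GR}. The regret bound in \cite[Proposition 1]{GR} is $\sum_k(L_k-l_k+2R_k)$.
\end{Remark}
A {\em source} is a behavior $\pi^{(i)}$ such that each $\pi^{(i)}_v$ is supported within the support of $p_v^\circ$, as required by \cite[Assumption 1]{GR}. Given $S$ sources, $\pi$ is a {\em switching behavior} if $\pi_v\in\{\pi_v^{(1)},\ldots,\pi_v^{(S)}\}$ at every node. The agent knows its task and follows a switching behavior of least regret, which is computed by the recursion of \cite[Theorem 1]{GR}.

\section{The design problem and a link with the CCP}
The sources are chosen with knowledge of $\sF$, but before the agent's task is revealed. This leads to the following
\begin{Problem}\label{prob:free}
determine
\begin{equation}\label{eq:minimax}
\sR:=\sup_{(p^\circ,r^\circ)}\ \inf_{\pi^{(1)},\ldots,\pi^{(S)}}\ \sup_{(p,r)\in\sF}\ \min_{\pi\text{ switching}}\ \KL\pi Q,
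\end{equation}
where the first supremum is over the reference tasks that satisfy Assumption \ref{asn:size}.
\end{Problem}
The analysis of \cite{GR} favors sources that are optimal for tasks close to the agent's. We call a source {\em similar} if it is the oracle of a task in $\sF$. Its mismatch with the agent's task is then at most $2\delta$ per step.
\begin{Problem}\label{prob:sim}
determine $\sRs$, the value of (\ref{eq:minimax}) when the infimum is restricted to similar sources.
\end{Problem}
\begin{Remark}\label{rem:ccp}
in the CCP, $\pi_v$ can be any convex combination of the $\pi_v^{(i)}$'s. If the $i$-th source always moves to the $i$-th successor (or to the last one, when there are fewer), then $d$ sources reproduce every oracle. Hence, for $S\ge d$, the whole of $\sR$ is due to the integer constraint.
\end{Remark}
The agent's trajectory follows neither $P$ nor $Q$. We use the next definition to compare expectations under these laws.
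\begin{Definition}
a function $f\ge0$ of the node has {\em potential at most $K$} under $\mu$ if, for every node $(k,x)$, we have $\E_\mu[\sum_{j\ge k}f(j,X_{j-1})\mid X_{k-1}=x]\le K$. Unless stated otherwise, $\mu=P$.
\end{Definition}
\begin{Lemma}\label{lem:khas}
let $f$ have potential at most $K>0$ under $\mu$ and let $A:=\sum_kf(k,X_{k-1})$. Then $\E_\mu[A^2]\le2K^2$ and, for every $\pi$ and $\theta\in(0,1)$,
\[
\E_\pi[A]\le\frac K\theta\,\KL\pi\mu+\frac{\E_\mu[A]}{1-\theta}.
\]
\end{Lemma}
The next result describes the oracles of the family. Its last part is where the number of states enters.
\begin{Lemma}\label{lem:oracle}
let $Q$ be the oracle of a task in $\sF$ and let $t_v:=\|Q_v-P_v\|_{P_v}$. Then:
\begin{enumerate}
\item[(i)] from any node, the likelihood ratio of $Q$ to $P$ over any number of steps lies in $[e^{-\Delta},e^\Delta]$. Moreover, $h^2(P_v,Q_v)\le\Delta^2/8$, $\KL PQ\le\min\{\Delta,\Delta^2/8\}$, and $\KL\pi P\le2\KL\pi Q+B$ for all $\pi$;
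\item[(ii)] $t^2$ has potential at most $K_0:=e^{2\Delta}(e^\Delta-1)^2/4$;
\item[(iii)] there are numbers $b_v\ge t_v$, the same for all tasks in $\sF$, such that $b^2$ has potential at most $e^{2\Delta}\Delta^2\ln n$. If $\Delta\le1$, there are also numbers $\beta_v\ge t_v$, the same for all tasks in $\sF$, such that $\beta^2$ has potential at most $8M\Delta^2$.
\end{enumerate}
\end{Lemma}
The proofs of all lemmas are in the Appendix.

\section{Finding the value of Problem \ref{prob:free}}
From now on $D:=d-1$ and $\phi(z):=\min\{1,z\}^{2/D}$. Note that multiplying $z$ by a factor between $C^{-D}$ and $C^D$ changes $\phi(z)$ by at most a factor $C^2$. This is why our constants do not depend on $d$.

We need three lemmas. The first one builds good sources at a single node.
\begin{Lemma}\label{lem:net}
let $p$ be a pmf on a set of at most $d$ points, $0<\eps\le1$, $a\ge0$ and $\rho\ge1$. There are at most $(2+\log_2\rho)(1300/\eps)^D$ pmfs on this set with the following property: for every pmf $q$ on the set with $h(q,p)\le\rho a$, one of them, $\nu$, satisfies $\KL\nu q\le\eps^2\max\{a^2,h^2(q,p)\}$.
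\end{Lemma}
The second one finds a pmf that given sources cannot imitate. For a pmf $q$ on $d$ points, its {\em tilt} is the zero-sum vector $\xi(q)$ with entries $dq(y)-1$. For tilts we use the normalized norms $|\xi|_1:=\frac1d\sum_y|\xi_y|$, $|\xi|_2^2:=\frac1d\sum_y\xi_y^2$ and $|\xi|_\infty:=\max_y|\xi_y|$, so that $|\xi|_1\le|\xi|_2\le|\xi|_\infty$.
\begin{Lemma}\label{lem:hard}
let $0<\tau\le1/2$, $S'>0$ and $\kappa_0:=1/(2\cdot88^2)$. Consider finitely many pmfs $\nu$ on $d$ points, at most $S'$ of which satisfy $\tau/88<|\xi(\nu)|_1\le2\tau$. There is a pmf $q$ with $|\xi(q)|_1>\tau/44$ and $|\xi(q)|_\infty\le\tau$ such that $\KL\nu q\ge\kappa_0\tau^2\phi(1/S')$ for all of the $\nu$'s.
\end{Lemma}
The third one assembles many small tilts into one oracle. The likelihood ratio is a martingale, so the tilts largely cancel in it, while the regrets that they cause add up.
\begin{Lemma}\label{lem:tree}
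let $P$ be the uniform walk from the root to the leaves of the $d$-ary tree of depth $m$, and let sources on this tree be given. Let $0<w\le\gamma\le1/40$ and $0<\kappa\le1$. Suppose that at each internal vertex $v$ there is a pmf $q_v$ with
\[
|\xi(q_v)|_\infty\le\gamma w,\qquad|\xi(q_v)|_2^2\ge\frac{w^2}{\gamma m},\qquad\min_i\KL{\pi_v^{(i)}}{q_v}\ge\kappa|\xi(q_v)|_2^2.
\]
Then there is a law $Q$ on the leaves with $|Q/P-1|\le(1+2\gamma)w$ such that $\KL\pi Q\ge(1-16\gamma)\kappa w^2$ for every switching behavior $\pi$.
\end{Lemma}
We can now state our main result.
\begin{Theorem}\label{thm:rate}
let $\Lambda:=1+\ln M$ and $\Lambda^+:=1+\min\{\ln H,\ \Delta+\ln\log_2n\}$. For all $N,S\ge1$, $2\le d\le n$ and $0<\delta\le1$,
\[
c\,B\,\phi(\Lambda/S)\le\sR\le C\,B\,\phi(\Lambda^+/S).
\]
If $\Delta\le1$ or $n\ge2^H$, then $\Lambda^+\le2\Lambda$ and the two bounds agree up to a universal factor.
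\end{Theorem}
\begin{proof}
we describe a class of reference tasks ({\bf Step 1}), use it to prove the lower bound ({\bf Step 2}) and then construct the sources ({\bf Step 3}). The last claim is immediate from the definitions.

\step{1} Let $m,T\ge1$ be integers with $d^m\le n$. A {\em block} consists of $m$ uniform steps down the $d$-ary tree, $T-1$ steps spent at the leaf, and one step back to the root. The last block omits the return, so $j$ blocks take $j(m+T)-1$ steps. Since behaviors may depend on time, only vertices of equal depth need distinct labels, and $n$ states suffice. The reference target runs through the blocks, and stays put at unused states and in any remaining steps. The reference reward is zero, so $P=p^\circ$.

Suppose that, for each block, we choose a law $Q$ on the leaves with
\begin{equation}\label{eq:budget}
|\ln(Q/P)|\le T\delta/2.
\end{equation}
Keep the target $p^\circ$ and pay the reward $\frac1T\ln(Q/P)(x)$ at each of the $T$ times at which the leaf $x$ is occupied. This task is in $\sF$, with $l_k=L_k=0$ and $R_k=\delta/2$. Under its oracle, the blocks are independent and have the chosen laws. Every switching behavior starts each block at the root, so its regret is the sum of its regrets in the blocks.

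\step{2} Take
\begin{equation}\label{eq:Tm}
T:=\lfloor(H+1)/2\rfloor,\qquad m:=\min\{T,\lfloor\log_dn\rfloor\}.
\end{equation}
Then $H/3\le T\le H$ and $2T\le N+1$, so there is room for $\lfloor(N+1)/(2T)\rfloor\ge N/(4H)$ blocks. Since $\log_2d\le D$, we have $m\ge M/(3D)\ge3^{-D}M$ and $\Lambda\le3D(1+\ln m)\le3^D(1+\ln m)$. Fix the sources and a block. Set $\gamma:=1/40$, $w:=\gamma T\delta\le\gamma$ and $m_0:=44^2/\gamma^3$.

If $m\ge m_0$, let $J:=1+\lfloor\log_{176}\sqrt{m/m_0}\rfloor$ and $\tau_j:=176^{-j}\gamma w$ for $j\in0:J-1$. The intervals $(\tau_j/88,2\tau_j]$ are disjoint. Hence, at each vertex $v$, one of them contains $|\xi(\pi_v^{(i)})|_1$ for at most $S/J$ sources. Let $q_v$ be given by Lemma \ref{lem:hard} with this $\tau_j$ and $S'=S/J$. Since $\tau_j/44\ge w/\sqrt{\gamma m}$ and $|\xi(q_v)|_2\le\tau_j$, Lemma \ref{lem:tree} applies with $\kappa=\kappa_0\phi(J/S)$. The regret in the block is at least $\kappa_0\phi(J/S)w^2/2$.

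If $m<m_0$, let $J:=1$. Take $Q$ from Lemma \ref{lem:hard} at the root, with $\tau=\gamma w$ and $S'=S$, and uniform at all other vertices. The regret in the block is at least $\kappa_0\phi(J/S)\gamma^2w^2$.

In both cases $|\ln(Q/P)|\le2w$, so (\ref{eq:budget}) holds, and $J\ge c(1+\ln m)\ge c\,3^{-D}\Lambda$. Summing over the blocks gives a regret of at least $c\,(N/H)(H\delta)^2\phi(\Lambda/S)=cB\phi(\Lambda/S)$.

\step{3} Now let the reference task be arbitrary. We choose $\rho\ge1$ and numbers $a_v$ such that, for all tasks in $\sF$ and all $\pi$,
\begin{equation}\label{eq:floor}
h(Q_v,P_v)\le\rho a_v,\qquad\E_\pi\Big[\sum_va_v^2\Big]\le2\KL\pi P+2B.
\end{equation}
One choice is $a_v^2=B/N$ and $\rho^2=2H$. Indeed, $\rho^2a_v^2=2\min\{1,\Delta^2\}$, while $h^2(Q_v,P_v)\le\min\{2,\Delta^2/8\}$. Another choice is $\rho^2=e^{2\Delta}\max\{1,\Delta^2\}\log_2n$ and $a_v=b_v/\rho$. In this case $h(Q_v,P_v)\le t_v\le b_v$, and $a^2$ has potential at most $\min\{1,\Delta^2\}\le B$, so Lemma \ref{lem:khas} with $\theta=1/2$ gives (\ref{eq:floor}). The choice with the smaller $\rho$ has $2+\log_2\rho\le3\Lambda^+$.

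Let $\eps:=1300(3\Lambda^+/S)^{1/D}$. If $\eps^2>1/20$, use the source $P$, whose regret is at most $B$. Otherwise, Lemma \ref{lem:net} with $p=P_v$ and $a=a_v$ gives at most $S$ pmfs at each node. The $i$-th source uses the $i$-th of them, with repetitions if needed. Given a task, let $\pi$ pick at each node the pmf that the lemma associates with $Q_v$, and let $\bar R:=\KL\pi Q<\infty$. The triangle inequality and (\ref{eq:div}) give $h^2(Q_v,P_v)\le2\KL{\pi_v}{Q_v}+2\KL{\pi_v}{P_v}$. By the chain rule, (\ref{eq:floor}) and Lemma \ref{lem:oracle}(i),
\[
\bar R\le\eps^2\,\E_\pi\Big[\sum_v\big(a_v^2+h^2(Q_v,P_v)\big)\Big]\le\eps^2\big(4\KL\pi P+2\bar R+2B\big)\le\eps^2(10\bar R+6B).
\]
Thus $\bar R\le12\eps^2B$. In either case the regret is at most $20B\min\{1,\eps^2\}\le CB\phi(\Lambda^+/S)$.
\end{proof}

\subsubsection*{The exact constant}
by Theorem \ref{thm:rate}, fewer than $\ln M$ sources improve on a single one by at most a constant factor. For binary choices and small total mismatch, this transition has an explicit profile.
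\begin{Theorem}\label{thm:exact}
let $d=2$. Along any sequence of parameters with $\Delta\to0$, $M\to\infty$ and $S/\ln M\to s\in[0,\infty]$,
\[
\frac{\sR}{\Delta^2}\ \longrightarrow\ \frac18\tanh^2\Big(\frac1{2s}\Big),
\]
where the right-hand side is $1/8$ for $s=0$ and $0$ for $s=\infty$.
\end{Theorem}
\begin{proof}
we prove the lower bound ({\bf Step 1}) and the upper bound ({\bf Step 2}) up to errors that vanish with a parameter $\gamma\in(0,1/40]$. All statements hold sufficiently far along the sequence, for fixed $\gamma$.

\step{1} Use one block with $m:=\lfloor\gamma M\rfloor$ and $T:=N-m+1\ge(1-\gamma)N$. Let $w:=(1-4\gamma)\Delta/2$. A tilt is now a vector $(z,-z)$, which we identify with the number $z$. Fix a vertex. One of the two signs, say the positive one, is taken by the tilts of at most $S/2$ sources. These tilts cut $[w/\sqrt{\gamma m},\gamma w]$ into at most $S/2+1$ intervals. One of them, $[z_1,z_2]$, has
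\[
\ln\frac{z_2}{z_1}\ge\lambda:=\frac{\ln(\gamma^3m)}{S+2},\qquad\text{and }\lambda\to\frac1s.
\]
Its midpoint $z$ is at distance at least $(z_2-z_1)/2\ge z\tanh(\lambda/2)$ from the tilt of every source. Let $q_v$ have tilt $z$. By Pinsker's inequality, Lemma \ref{lem:tree} applies with $\kappa=\frac12\tanh^2(\lambda/2)$. Condition (\ref{eq:budget}) holds because $|\ln(Q/P)|\le(1+o(1))(1+2\gamma)w\le(1-\gamma)\Delta/2$. Hence
\[
\sR\ge(1-16\gamma)(1-4\gamma)^2\,\frac{\Delta^2}8\tanh^2(\lambda/2).
\]

\step{2} For $s=0$, the source $P$ gives $\sR\le\Delta^2/8$. Let $s>0$, so that $S\to\infty$. Set
\[
\rho:=\sqrt{8M/\gamma},\qquad a_v:=\beta_v/\rho,\qquad J:=\lfloor(S-3)/2\rfloor,\qquad\lambda:=(\ln\rho)/J\to1/s.
\]
Then $a^2$ has potential at most $\gamma\Delta^2$. Nodes with one successor cause no regret. At the other nodes, let $u_v$ be a zero-sum vector with $\|u_v\|_{P_v}=1$. The sources are $P_v+zu_v$, for the at most $S$ levels $z\in\{0\}\cup\{\pm a_ve^{j\lambda}:j\in0:J\}$. Any of these vectors that is not a pmf is replaced by $P_v$.

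Given a task, write $Q_v=P_v+z_vu_v$, where $|z_v|=t_v\le\rho a_v$. Let $\pi$ pick the level $\hat z_v$ nearest to $z_v$. Since $0$ is a level, $|\hat z_v|\le2t_v$. Thus $|\hat z_vu_v|\le2(e^\Delta-1)P_v$ entrywise, and the selected vector is a pmf. Between two consecutive levels of the same sign the relative error is largest at the midpoint, so
\[
(\hat z_v-z_v)^2\le t_v^2\tanh^2(\lambda/2)+a_v^2.
\]
Both $\pi_v/P_v$ and $Q_v/P_v$ are $1+O(\Delta)$. Hence Taylor's formula gives $\KL{\pi_v}{Q_v}\le(\frac12+O(\Delta))(\hat z_v-z_v)^2$.

It remains to take the expectation under $\pi$. We have $\KL{\pi_v}{P_v}\le\hat z_v^2\le4t_v^2$. Lemma \ref{lem:khas} with $\theta=1/2$ then gives $\KL\pi P\le8K_0\KL\pi P+8K_0$, so $\KL\pi P=O(\Delta^2)$. Using the lemma again, with $\theta=\Delta$, we get
\[
\E_\pi\Big[\sum_vt_v^2\Big]\le\big(\tfrac14+O(\Delta)\big)\Delta^2,\qquad\E_\pi\Big[\sum_va_v^2\Big]\le(\gamma+O(\Delta))\Delta^2.
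\]
These estimates are uniform in the reference task and in the agent's task. Therefore $\limsup\sR/\Delta^2\le\frac18\tanh^2(\frac1{2s})+\frac\gamma2$. The result follows by letting $\gamma\to0$ in both steps.
\end{proof}

\section{Regret analysis for similar sources}
The sources built above may deviate strongly from $P$ at every node. By Lemma \ref{lem:oracle}(ii), a similar source has instead a limited total deviation along the trajectory. The next result gives the price of this restriction.
\begin{Theorem}\label{thm:sim}
let $\Delta\le1/4$ and $D':=\max\{D,3\}$. For all $N,S\ge1$ and $2\le d\le n$,
\[
c\,\Delta^2\min\{1,M/S\}^{2/D}\le\sRs\le C\,\Delta^2\min\{1,M/S\}^{2/D'}.
\]
\end{Theorem}
\begin{proof}
for the lower bound we find a depth of the tree that the sources neglect ({\bf Step 1}). For the upper bound we choose sources greedily ({\bf Step 2}) and bound the resulting regret ({\bf Step 3}). Note that $H=N$ and $K_0\le\Delta^2$.

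\step{1} Use one block with $T,m$ as in (\ref{eq:Tm}), and let $\tau:=\Delta/8\le T\delta/4$. By Lemma \ref{lem:oracle}(ii), similar sources satisfy $\E_P[\sum_v\sum_i|\xi(\pi^{(i)}_v)|_2^2]\le S\Delta^2$, where $v$ runs over the internal vertices visited. Hence, at one of the $m$ depths, the inner sum has average at most $S\Delta^2/m$. It is then at most $2S\Delta^2/m$ on a set $\mathcal V$ that contains at least half of the vertices of that depth. At each $v\in\mathcal V$, at most $S':=2\cdot704^2S/m$ sources have $|\xi(\pi^{(i)}_v)|_1>\tau/88$.

Take $Q_v$ from Lemma \ref{lem:hard} on $\mathcal V$, and uniform elsewhere. Then $|\ln(Q/P)|\le2\tau$, so (\ref{eq:budget}) holds, and $Q$ visits $\mathcal V$ with probability at least $1/2$. If a switching behavior visits $\mathcal V$ with probability at least $1/4$, its regret is at least $\kappa_0\tau^2\phi(1/S')/4$. Otherwise its regret is at least $1/8$, by Pinsker's inequality. The lower bound follows from $m\ge3^{-D}M$.

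\step{2} Let $\eps:=5(M/S)^{1/D'}$. If $\eps\ge1$ the source $P$ suffices, so assume $\eps<1$. Start from $\pi^{(1)}:=P$. Given the first $i$ sources, define, for the oracles $Q$ of tasks in $\sF$,
\[
U_i(Q):=\E_P\Big[\sum_v\min_{j\le i}\|Q_v-\pi_v^{(j)}\|_{P_v}^2\Big].
\]
For $i\in1:S$, let $\pi^{(i+1)}$ be such an oracle with $U_i(\pi^{(i+1)})\ge\frac12\sup U_i\ge\frac12\sup U_S$.

Fix a node with $\beta:=\beta_v>0$; the other nodes contribute nothing. The points $z_i:=\pi_v^{(i)}-P_v$ lie in the ball of radius $\beta$ of a Euclidean space of dimension at most $D'$, with norm $\|\cdot\|:=\|\cdot\|_{P_v}$, and $z_1=0$. Let $\eta_i\le\beta$ be the distance from $z_{i+1}$ to $\{z_1,\ldots,z_i\}$. For $\sigma\in\{\beta/2,\beta/4,\ldots\}$, consider the indices with $\sigma<\eta_i\le2\sigma$ and $\eta_i>\eps\|z_{i+1}\|$. The corresponding points $z_{i+1}$ are $\sigma$-separated and have norm at most $\min\{\beta,2\sigma/\eps\}$. By comparing volumes, there are at most $\min\{3\beta/\sigma,5/\eps\}^{D'}$ of them, and each has $\eta_i^2\le4\sigma^2$. We sum separately over $\sigma\le\eps\beta$ and $\sigma>\eps\beta$. Since $D'\ge3$, the two geometric series give
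\[
\sum_{i=1}^S\eta_i^2\le\eps^2\sum_{i=1}^S\|z_{i+1}\|^2+\tfrac{16}3\eps^2\beta^2(5/\eps)^{D'}+8\eps^2\beta^2(3/\eps)^{D'}\le\eps^2\sum_{i=1}^S\|z_{i+1}\|^2+14\eps^2\beta^2\frac SM.
\]
Now sum along the trajectory and take the expectation under $P$. By Lemma \ref{lem:oracle}(ii)--(iii), $\frac S2\sup U_S\le113\eps^2S\Delta^2$, that is, $\sup U_S\le226\eps^2\Delta^2$.

\step{3} Given a task, let $\pi$ pick at each node the nearest of the first $S$ sources, and let $f(v):=\|\pi_v-Q_v\|^2_{P_v}\le t_v^2$. By (\ref{eq:div}) and Lemma \ref{lem:oracle}, $\KL{\pi_v}{Q_v}\le e^\Delta f(v)$, the potential of $f$ under $Q$ is at most $e^\Delta\Delta^2$, and $\E_Q[\sum_vf(v)]\le e^\Delta U_S(Q)$. Lemma \ref{lem:khas} with $\mu=Q$ and $\theta=1/2$ gives
\[
\KL\pi Q\le2e^{2\Delta}\Delta^2\,\KL\pi Q+2e^{2\Delta}U_S(Q).
\]
Since $2e^{2\Delta}\Delta^2<1/2$, the regret is at most $7U_S(Q)\le C\eps^2\Delta^2$.
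\end{proof}
\begin{Remark}
fix $d\ge2$ and a number $\alpha>0$ smaller than the constants $c$ of Theorems \ref{thm:rate} and \ref{thm:sim}, and let $\Delta\le1/4$. The least $S$ with $\sR\le\alpha\Delta^2$ is of order $1+\ln M$. The least $S$ with $\sRs\le\alpha\Delta^2$ is of order $M$. The implied constants depend only on $d$ and $\alpha$. Requiring similarity thus increases the number of sources exponentially.
\end{Remark}

\section{Numerical Example}\label{sec:example}
We first evaluate Theorem \ref{thm:exact}. Relative to a single source, the limiting regret is about $0.93$, $0.58$, $0.21$ and $0.06$ for $s=1/4$, $1/2$, $1$ and $2$. It is halved exactly at $s=1/(2\ln(1+\sqrt2))\approx0.567$.

Next, we explain why Definition \ref{def:family} measures the mismatch against one task over the whole horizon. In \cite[Proposition 1]{GR}, as stated in the arXiv version, $l_k,L_k,R_k$ refer only to the source selected at time $k$. In that form the bound can fail.

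Let $N=2$ and $\sX=\{0,1\}$. The agent and two sources share the same target: $X_1$ is uniform and $X_2=X_1$ with probability $3/4$. The agent's reward is zero. Source $1$ is optimal for $r_1=0$, $r_2(x)=x\ln3$. Its first step is $(3/8,5/8)$, and its second step is $(1/2,1/2)$ from state $0$ and $(1/10,9/10)$ from state $1$. Source $2$ is optimal for $r_1(x)=x\ln3$, $r_2=0$. Its first step is $(1/4,3/4)$, and its second step equals the target.

The unique optimal choice is source $1$ at $k=1$ and source $2$ at $k=2$. At each time, the selected source has the same target and reward as the agent, so $l_k=L_k=R_k=0$ and the stated bound is $0$. However, the regret is $\frac38\ln\frac34+\frac58\ln\frac54\approx0.032$. The proof in \cite{GR} cancels the term $\hat r_k^{(j_k)}$ against $\hat r_k^{(j_{k+1})}$, and these can differ when the selected source $j_k$ changes. If one source satisfies the mismatch conditions at all times, the bound does hold, by the argument of Lemma \ref{lem:oracle}(i). The optimality result \cite[Theorem 1]{GR} is not affected.

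\section{Conclusions}
We studied how far the regret of a switching agent can be reduced by choosing its sources in advance. We gave a lower bound for all horizons, state counts and mismatches $\delta\le1$, and matched it when $\Delta\le1$ or $n\ge2^H$. For binary choices and vanishing $\Delta$ we found the exact limiting constant. For $\Delta\le1/4$, we also showed that exponentially more sources are needed if they must be optimal for tasks in the agent's family. Two cases are not settled by our bounds: the dependence of $\sR$ on $n$ when $\Delta$ is large and $n<2^H$, and the exponent of $M/S$ in $\sRs$ for $d=2,3$.

\appendix
\subsubsection*{Proof of Lemma \ref{lem:khas}}
this is the argument of \cite{Khas}. With $f_k:=f(k,X_{k-1})$, we have $A^j\le j!\sum_{k_1\le\cdots\le k_j}f_{k_1}\cdots f_{k_j}$. Given $X_0,\ldots,X_{k_{j-1}-1}$, the sum of $f_{k_j}$ over $k_j\ge k_{j-1}$ has expectation at most $K$. By induction, $\E_\mu[A^j]\le j!K^{j-1}\E_\mu[A]$. The case $j=2$ gives the first claim. Summing the exponential series yields
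\[
\ln\E_\mu[e^{\theta A/K}]\le\frac{\theta}{1-\theta}\,\frac{\E_\mu[A]}K,
\]
and the second claim follows from (\ref{eq:dv}) applied to $\theta A/K$. \qed

\subsubsection*{Proof of Lemma \ref{lem:oracle}}
the function $g_k(x,y):=\ln(p_{(k,x)}(y)/p^\circ_{(k,x)}(y))+r_k(y)-r_k^\circ(y)$ takes values in an interval of length at most $\delta$. Adding constants to the rewards does not change the oracle, so we may assume $0\le g_k\le\delta$. From a node $v=(k,x)$, the law of the remaining trajectory under $Q$ has density proportional to $\exp(\sum_{j\ge k}g_j)\in[1,e^\Delta]$ with respect to $P$. In particular,
\begin{equation}\label{eq:doob}
\frac{Q_v(y)}{P_v(y)}=\frac{e^{g_k(x,y)}W_k(y)}{W_{k-1}(x)},\qquad W_k(y):=\E_P\Big[\exp\Big(\sum_{j>k}g_j\Big)\,\Big|\,X_k=y\Big]\ge1.
\end{equation}

(i) It follows that, over any number of steps, the log-likelihood ratio $G$ of $Q$ to $P$ takes values in an interval of length at most $\Delta$ that contains $0$. Since $\E_P[e^G]=\E_Q[e^{-G}]=1$, Hoeffding's lemma bounds both KL divergences by $\Delta^2/8$; they are also at most $\Delta$. For one step, this bounds $h^2(P_v,Q_v)$. For the whole trajectory, $\KL\pi P=\KL\pi Q+\E_\pi[G]$. Here $\E_\pi[G]\le\Delta$, and (\ref{eq:dv}) also gives $\E_\pi[G]\le\KL\pi Q+\E_Q[G]+\Delta^2/8\le\KL\pi Q+\Delta^2/4$.

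(ii) Start from $(k,x)$ and let $\ell_j$ be the likelihood ratio of $Q$ to $P$ over the steps $k:j$, with $\ell_{k-1}=1$. This is a martingale under $P$, and $\ell_j\ge e^{-\Delta}$. Moreover, $\min\ell_N\le1$ and $\max\ell_N\le e^\Delta\min\ell_N$, so $\ell_N$ lies in an interval of length $e^\Delta-1$. By orthogonality of the increments,
\[
e^{-2\Delta}\,\E_P\Big[\sum_{j\ge k}t^2_{(j,X_{j-1})}\Big]\le\E_P\Big[\sum_{j\ge k}\ell_{j-1}^2t^2_{(j,X_{j-1})}\Big]=\mathrm{Var}_P(\ell_N)\le\frac{(e^\Delta-1)^2}4.
\]

(iii) Let $Z_j:=(X_{j-1},X_j)$ and $\psi_j(Z_j):=(e^{g_j(Z_j)}-1)W_j(X_j)\in[0,\delta e^\Delta]$. From the identity $\exp(\sum_{j\ge k}g_j)=1+\sum_{j\ge k}(e^{g_j}-1)\exp(\sum_{i>j}g_i)$ we obtain
\[
e^{g_k(x,y)}W_k(y)=1+\sum_{j\ge k}\E_P[\psi_j(Z_j)\mid X_{k-1}=x,X_k=y].
\]
The average of this quantity over $y\sim P_v$ is $W_{k-1}(x)$. Let $\omega_j(y)$ be half the $\ell_1$ distance between the law of $Z_j$ given $X_{k-1}=x$, $X_k=y$ and its law given only $X_{k-1}=x$, both under $P$. By (\ref{eq:doob}), $|Q_v(y)/P_v(y)-1|\le\delta e^\Delta\sum_{j\ge k}\omega_j(y)$. The Cauchy-Schwarz and Pinsker inequalities give
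\[
t_v^2\le b_v^2:=\tfrac12N\delta^2e^{2\Delta}\sum_{j\ge k}I(Z_j;X_k\mid X_{k-1}=x),
\]
where $I$ is the mutual information under $P$. This bound does not depend on the task. Now start the chain from any node with time index $k_0$. For each $j\ge k_0$, the Markov property and the chain rule give
\[
\sum_{k=k_0}^jI(Z_j;X_k\mid X_{k-1})=I(Z_j;X_{k_0},\ldots,X_j)\le2\ln n.
\]
Summing over at most $N$ values of $j$ bounds the potential of $b^2$. Finally, let $\Delta\le1$, so that $M=\min\{N,\log_2n\}$. If $M=N$, take $\beta_v:=e^\Delta-1\le2\Delta$, which is at least $t_v$ by (i). Otherwise take $\beta_v:=b_v$. \qed

\subsubsection*{Proof of Lemma \ref{lem:net}}
the cases of a single point and of $a=0$ are trivial. Since the bound increases with $d$, we may assume that there are exactly $d\ge2$ points. We first treat the pmfs $q$ with $h(q,p)\le\varrho$, for one radius $0<\varrho\le2$.

Let $\sigma:=\eps\varrho/12\le1/6$. Round each entry of $\sqrt q$ down to a multiple of $\sigma/\sqrt d$, call the result $u$, and set $\nu(y):=u(y)^2/\|u\|_2^2$. Then $\|u-\sqrt q\|_2\le\sigma$ and $\|u\|_2\ge1-\sigma$, so $h(\nu,q)\le2\sigma$ and $\nu\le4q$. Hence
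\[
\KL\nu q\le\sum_{y:\,q(y)>0}\big(\sqrt{\nu(y)}-\sqrt{q(y)}\big)^2\big(1+\sqrt{\nu(y)/q(y)}\big)^2\le36\sigma^2=\eps^2\varrho^2/4.
\]
We now count the possible $u$'s. Each is the lower corner of a grid cube of diameter $\sigma$ that contains some $\sqrt q$. The points $z$ of this cube satisfy $|\|z\|_2-1|\le\sigma$, and $z/\|z\|_2$ lies in the cap of the unit sphere within distance $\varrho+2\sigma$ of $\sqrt p$. The cap is part of the boundary of a convex body contained in a ball of radius $\varrho+2\sigma$, namely the intersection of that ball with the unit ball. Its area is therefore at most $dV_d(\varrho+2\sigma)^D$, where $V_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. Since $(1+\sigma)(\varrho+2\sigma)\le3\varrho/2$, the number of cubes is at most
\[
\frac{2\sigma(1+\sigma)^D\,dV_d\,(\varrho+2\sigma)^D}{(\sigma/\sqrt d)^d}\le2d\,(2\pi e)^{d/2}(18/\eps)^D\le(1300/\eps)^D,
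\]
where we used $2d\le4^D$ and $(2\pi e)^{d/2}\le18^D$.

Take the union of these sets of pmfs over $\varrho=\min\{2^ja,2\}$, $j\in0:\lceil\log_2\rho\rceil$. If $h(q,p)\le\rho a$, one of these radii satisfies $h(q,p)\le\varrho\le2\max\{a,h(q,p)\}$, which proves the claim. \qed

\subsubsection*{Proof of Lemma \ref{lem:hard}}
we measure volumes of sets of zero-sum vectors in their first $D$ coordinates. Consider the vectors with entries $\xi_y=\tau(u_y-u_{y-1})$, $y\in1:d$, where $u_0=u_d=0$ and $u_1,\ldots,u_D\in[-\frac12,\frac12]$. They are tilts with $|\xi|_\infty\le\tau$, and they form a set of volume $\tau^D$. A closed $|\cdot|_1$-ball of radius $\sigma$ has volume at most $(2d\sigma)^D/D!\le(11\sigma)^D$.

Let $\eps:=\min\{1,1/S'\}^{1/D}/88$. Remove the ball of radius $\tau/44$ around $0$, and the balls of radius $\eps\tau$ around those $\xi(\nu)$ with $\tau/88<|\xi(\nu)|_1\le2\tau$. The volume removed is at most $(4^{-D}+8^{-D})\tau^D<\tau^D$, so some tilt $\xi(q)$ remains. As $\tau/44<|\xi(q)|_1\le\tau$, its distance from each of the other $\xi(\nu)$'s is at least $\tau/88\ge\eps\tau$. Thus $\|\nu-q\|_1=|\xi(\nu)-\xi(q)|_1\ge\eps\tau$ for all $\nu$, and Pinsker's inequality concludes the proof. \qed

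\subsubsection*{Proof of Lemma \ref{lem:tree}}
we define $Q$ and its likelihood ratio $\ell$ from the root downwards, starting with $\ell=1$. Call a vertex {\em active} if $|\ell(v)-1|<w$. At an internal vertex, let $Q_v:=q_v$ if $v$ is active, and let $Q_v$ be uniform otherwise. The $y$-th child of $v$ gets the value $\ell(v)\,d\,Q_v(y)$. The descendants of an inactive vertex keep its value, so that everywhere
\[
|\ell-1|\le w+(1+w)\gamma w\le(1+2\gamma)w.
\]

Let $f(v):=|\xi(Q_v)|_2^2$, which vanishes at inactive vertices, and let $A$ be the sum of $f$ along the path. Under $P$, $\ell$ is a martingale whose increment at $v$ has variance $\ell(v)^2f(v)$. At active vertices $1-\gamma\le\ell\le1+\gamma$. Hence $f$ has potential at most $(1+2\gamma)^2w^2/(1-\gamma)^2\le2w^2$.

If the leaf reached is active, so are all its ancestors, and then $A\ge w^2/\gamma$. By Markov's inequality this has probability at most $2\gamma$. Therefore
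\[
(1+\gamma)^2\,\E_P[A]\ge\E_P[(\ell(\text{leaf})-1)^2]\ge(1-2\gamma)w^2,
\]
and so $\E_P[A]\ge(1-4\gamma)w^2$. Also, $\E_P[A^2]\le8w^4$ by Lemma \ref{lem:khas}.

Let $\pi$ be a switching behavior. If $\KL\pi Q\ge w^2$ there is nothing to prove. Otherwise, (\ref{eq:div}) gives $h(P,\pi)\le h(P,Q)+h(Q,\pi)\le(2+2\gamma)w\le2.05\gamma$. From the pointwise inequality $P-\pi\le2\sqrt P(\sqrt P-\sqrt\pi)$ and the Cauchy-Schwarz inequality,
\[
\E_P[A]-\E_\pi[A]\le2\sqrt{\E_P[A^2]}\;h(P,\pi)\le12\gamma w^2.
\]
Finally, the chain rule and the hypothesis on the $q_v$'s give $\KL\pi Q\ge\kappa\,\E_\pi[A]\ge(1-16\gamma)\kappa w^2$. \qed

\end{document}
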